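# Strong and Potential Diagonalizability: The Limits of Generic Diagonalizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Fernando and Darouach showed that almost all realizations of an $n\times n$ structured matrix are diagonalizable exactly when its generic rank equals $v$, the largest number of vertices covered by disjoint cycles of its digraph. This paper replaces "almost all" by "all" and by "some", with the free entries ranging over the nonzero reals. We first prove that all such realizations are diagonalizable if and only if the generic condition holds and no cycle reaches another cycle. Otherwise the exceptions have codimension at most one. We then construct, for infinitely many $n$, strongly connected patterns with $v=n-2$ that have diagonalizable realizations, but only of rank at most $7\sqrt n$. Removing their single generic $2\times2$ Jordan block thus sends almost every eigenvalue to zero. The order $\sqrt n$ is optimal. Finally, deciding whether a diagonalizable realization exists takes polynomial time if $v\le2$ or $v\ge n-1$, and is complete for the existential theory of the reals if $v=3$ or $v=n-2$. The hardness extends to sign patterns, which determines the complexity of a problem going back to Eschenbach and Johnson.

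*Keywords:* generic diagonalizability, structured systems, sign patterns, computational complexity, graph theory

## 1 Introduction

Several tests in linear system theory become much simpler when the state matrix is diagonalizable. For instance, functional observability is then decided by a PBH-like rank condition. In a large network the interconnections are often known while their weights are not, so one would like to read diagonalizability from the graph.

Zhang et al. (2024) achieved this in the generic sense. They proved that almost all realizations of a structured matrix $\bar A$ are diagonalizable if and only if $\operatorname{grank}\bar A=v(\bar A)$, and they tested this condition in $O(n^3)$ time. For this class of systems they obtained closed-form solutions to sensor and actuator placement problems. Zhang et al. (2026) later studied the property on random digraphs.

There are two natural ways to improve the criterion. If $\bar A$ passes it, one may ask for a guarantee that covers *all* nonzero weights, as strong structural controllability does (Mayeda and Yamada, 1979). If $\bar A$ fails it, one may ask whether *some* nonzero weights still give a diagonalizable matrix. We call these properties strong and potential diagonalizability.

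For sign patterns, the second question is the long-standing problem of characterizing the patterns that *allow diagonalizability* (Eschenbach and Johnson, 1993; Shao and Gao, 2003). The closest earlier work is that of Feng et al. (2020). They reduced the question to the existence of a realization whose rank is attained on a principal submatrix, and they treated patterns of minimum rank two with no zero line. Shitov (2020) found a sign pattern with nonzero diagonal that has no diagonalizable realization of minimum rank. To our knowledge, neither the complexity of the problem nor the worst-case loss of rank needed to reach diagonalizability has been determined.

Our contributions are the following.

- First, we characterize strong diagonalizability by a graph condition that can be checked in linear time (Theorem 1). For a generically diagonalizable pattern, the exceptional set of nonzero weights is either empty or of codimension exactly one.
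- Second, we exhibit potentially diagonalizable patterns that generically have $n-2$ nonzero eigenvalues, while every diagonalizable realization with nonzero weights has at most $7\sqrt n$. We prove a lower bound of the same order (Theorem 2).
- Third, we show that potential diagonalizability is $\exists\mathbb R$-complete, with sharp thresholds in $v(\bar A)$ at both ends of its range (Theorem 3). Hardness begins at the smallest possible failure of the generic criterion, and it also holds for sign patterns.

Sections 2 and 3 give preliminaries and definitions. Section 4 treats strong diagonalizability. Sections 5 and 6 contain the rank bounds and the complexity results. Section 7 concludes, and the Appendix contains one longer proof.

**Notations:** $M(I,J)$ is the submatrix of $M$ with rows $I$ and columns $J$. Matrices are real, and diagonalizability is over $\mathbb C$. Eigenvalues are counted with multiplicity.

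## 2 Preliminaries

**Structured matrices:** A *structured matrix*, or *pattern*, has entries in $\{0,*\}$. A *realization* replaces each $*$ by a real number. It is *strict* if all these numbers are nonzero. The largest rank of a realization is $\operatorname{grank}\bar A$. A pattern is *full* if it has no zero entry. A *sign pattern* also prescribes the sign of every $*$.

**Graph-theoretic terminologies:** The digraph $\mathcal G(\bar A)$ of an $n\times n$ pattern has vertices $x_1,\dots,x_n$ and an edge $(x_j,x_i)$, of weight $A_{ij}$, whenever $\bar A_{ij}=*$. Cycles are simple and include self-loops. SCC stands for strongly connected component. A cycle *reaches* another if some path, possibly of length zero, leads from the first to the second.

Let $v(\bar A)$ be the largest number of vertices covered by vertex-disjoint cycles. We use the standard expansion

$$\det(I-zA)=\sum_{\mathcal C}\ \prod_{C\in\mathcal C}\bigl(-w(C)z^{|C|}\bigr).\tag{1}$$

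Here $\mathcal C$ ranges over the families of vertex-disjoint cycles, and $w(C)$ is the product of the weights on $C$. Likewise, a nonzero principal minor of order $r$ yields disjoint cycles covering $r$ vertices, so that $r\le v(\bar A)$.

**Complexity:** The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains NP. Real representability of matroids of rank three, given by their bases, is $\exists\mathbb R$-complete (Kim et al., 2024). So is realizability of oriented matroids of rank three (Mnëv, 1988; Shor, 1991).

## 3 Strong and potential diagonalizability

A square pattern is *generically diagonalizable* if its realizations outside some proper algebraic variety are diagonalizable.

**Lemma 1** (Zhang et al., 2024, Theorem 1 and its proof). *Almost all realizations of $\bar A$ have exactly $v(\bar A)$ nonzero eigenvalues, all simple. If $\operatorname{grank}\bar A=v(\bar A)$, almost all realizations are diagonalizable. Otherwise almost all are non-diagonalizable.*

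**Definition 1.** A square pattern is *strongly diagonalizable* if every strict realization is diagonalizable. It is *potentially diagonalizable* if some strict realization is diagonalizable.

The strong property implies the generic one, which implies the potential one. Neither implication can be reversed.

**Example 1.** The full $2\times2$ pattern is generically diagonalizable, but it has the nilpotent strict realization $\left[\begin{smallmatrix}1&1\\-1&-1\end{smallmatrix}\right]$. The pattern

$$\begin{bmatrix}*&0&*\\ *&0&*\\0&0&0\end{bmatrix}$$

has generic rank $2$ and $v=1$. Setting every $*$ to one gives an idempotent matrix, which is diagonalizable.

Call a vertex set $K$ a *principal basis* of $A$ if $|K|=\operatorname{rank}A$ and $A(K,K)$ is nonsingular. The next lemma is the criterion of Feng et al. (2020); the scaling statement for invertible matrices is due to Choi et al. (2012). We include a short proof.

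**Lemma 2.** *Every diagonalizable matrix has a principal basis. If $A$ has a principal basis, then $\Lambda A$ is diagonalizable for some positive diagonal matrix $\Lambda$.*

**Proof:** Let $r=\operatorname{rank}A$, and assume $r\ge1$ since $r=0$ is trivial. A diagonalizable $A$ has $r$ nonzero eigenvalues. Their product is the sum of the principal minors of order $r$, so one of these minors is nonzero.

Conversely, suppose $A$ has a principal basis, and let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ have indeterminate entries. The polynomial $f=\det(I-z\Lambda A)$ has degree exactly $r$ in $z$ and degree at most one in each $\lambda_i$. A repeated factor of $f$ would therefore depend on $z$ alone, and would divide $f|_{\Lambda=0}=1$. Hence $f$ is square-free, and its discriminant in $z$ is a nonzero polynomial.

Choose positive $\lambda_i$ at which the discriminant and the leading coefficient are nonzero. Then $\Lambda A$ has rank $r$ and $r$ distinct nonzero eigenvalues, so it is diagonalizable. $\square$

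Multiplication by $\Lambda$ preserves the rank and the sign of every entry.

## 4 Characterizations of strongly diagonalizable matrices

This section shows that "almost all" in Lemma 1 can be improved only for a narrow class of graphs. Let $\mathcal E(\bar A)$ be the set of non-diagonalizable strict realizations. It is a semialgebraic subset of the space of realizations.

Call an edge *critical* if there is a nonempty open set of values of the other weights, each of which extends to a point of $\mathcal E(\bar A)$. Projection does not increase dimension, so a critical edge forces $\mathcal E(\bar A)$ to have codimension at most one.

**Proposition 1.** *If some cycle of $\mathcal G(\bar A)$ reaches a different cycle, then $\mathcal G(\bar A)$ has a critical edge.*

**Proof:** See the Appendix. $\square$

**Theorem 1.** *For a square pattern $\bar A$, the following statements are equivalent:*

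- *(a) $\bar A$ is strongly diagonalizable.*
- *(b) $\mathcal E(\bar A)$ is empty or has codimension at least two.*
- *(c) $\operatorname{grank}\bar A=v(\bar A)$, and no cycle of $\mathcal G(\bar A)$ reaches a different cycle.*

*Condition (c) can be checked in time linear in the number of vertices and edges.*

**Proof:** (a)$\Rightarrow$(b) is trivial, and (b)$\Rightarrow$(c) follows from Lemma 1 and Proposition 1.

(c)$\Rightarrow$(a): Each SCC is a single cycle or a vertex without a self-loop. A strict realization $A$ therefore has exactly $v(\bar A)$ nonzero eigenvalues. Since $\operatorname{rank}A\le v(\bar A)$, all Jordan blocks at zero have size one.

Put $A$ in block-triangular form along its SCCs. Each block of $(\lambda I-A)^{-1}$ is a sum, over chains of SCCs, of products of constant matrices and the resolvents of the SCCs in the chain. A chain contains at most one cycle, whose resolvent has only simple poles. Every other member contributes $1/\lambda$. All nonzero poles of $(\lambda I-A)^{-1}$ are thus simple, so the remaining Jordan blocks also have size one.

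To check (c), compute the SCCs and verify that none has more edges than vertices. One pass through the acyclic graph of SCCs decides whether a cycle reaches another. The cycle edges then form a matching of size $v(\bar A)$ between the rows and columns of $\bar A$. One search for an augmenting path decides whether this matching is maximum, that is, whether $\operatorname{grank}\bar A=v(\bar A)$. $\square$

**Remark 1.** Zhang et al. (2024, Corollaries 2 and 3) show that two classes are generically diagonalizable: digraphs with a self-loop at every vertex, and undirected graphs. By Theorem 1, a pattern in the first class is strongly diagonalizable only if it is diagonal. A connected graph in the second class is strongly diagonalizable only if it is a single vertex, or a single undirected edge without self-loops.

## 5 The rank of diagonalizable realizations

If $v(\bar A)\ge n-1$, then $\operatorname{grank}\bar A=v(\bar A)$, because generic rank $n$ is equivalent to $v(\bar A)=n$. The smallest possible failure of the generic criterion is therefore

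$$\operatorname{grank}\bar A=n-1,\qquad v(\bar A)=n-2.\tag{2}$$

Under (2), almost every realization has $n-2$ simple nonzero eigenvalues and one nilpotent Jordan block of size two. In Example 1, a single equation on the weights removes this block and keeps the nonzero eigenvalue. In general, removing the block can cost nearly the whole spectrum.

**Theorem 2.**

- *(a) Every potentially diagonalizable pattern $\bar A$ has a diagonalizable strict realization of rank at least $\sqrt{v(\bar A)+1}-1$.*
- *(b) For infinitely many $n$, there is a potentially diagonalizable $n\times n$ pattern satisfying (2), with a strongly connected digraph, all of whose diagonalizable strict realizations have rank at most $7\sqrt n$.*

### 5.1 The lower bound

**Proof of Theorem 2(a):** Among the strict realizations that have a principal basis, choose $A$ of largest rank $r$. Let $K$ be a principal basis of $A$. The Schur complement of $A(K,K)$ in $A$ is zero.

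Suppose that $\mathcal G(\bar A)-K$ contains a cycle, with vertex set $S$. Add a small $\varepsilon\ne0$ to each of its weights. The realization stays strict. The Schur complement becomes $\varepsilon$ times a permutation matrix on $S$, padded with zeros. Hence $K\cup S$ is a principal basis of the new matrix, contrary to the choice of $r$. So $\mathcal G(\bar A)-K$ is acyclic.

Let $(y_0,\dots,y_\ell)$ be a path in $\mathcal G(\bar A)-K$. By acyclicity, the submatrix with rows $y_1,\dots,y_\ell$ and columns $y_0,\dots,y_{\ell-1}$ is triangular with nonzero diagonal. Thus $\ell\le r$.

Every cycle meets $K$. Deleting $K$ from a family of disjoint cycles therefore leaves at most $r$ paths, each with at most $r+1$ vertices. It follows that

$$v(\bar A)\le r+r(r+1)=(r+1)^2-1.$$

Lemma 2 now gives the required realization. $\square$

### 5.2 Two auxiliary constructions

The first construction turns one rank equality into $k$ row dependencies. For $k\ge1$, define a square pattern $\bar N$ of order $4k+1$. Its rows are $a_0$ and $a_i,a_i',b_i,b_i'$ for $1\le i\le k$. Its columns are $c_0$ and $c_i,c_i',d_i,d_i'$ for $1\le i\le k$. The $*$ entries are:

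- the *ring entries* $(a_i,c_i)$ and $(a_{i+1},c_i)$ for $0\le i\le k$, with indices modulo $k+1$;
- a full block $R_i$ on rows $\{a_i,a_i'\}$ and columns $\{d_i,d_i'\}$, for $1\le i\le k$;
- a full block $Q_i$ on rows $\{b_i,b_i'\}$ and columns $\{c_i,c_i'\}$, for $1\le i\le k$.

Let $\bar D$ be $\bar N$ without row $a_0$ and column $c_0$. The blocks $R_i,Q_i$ show that $\operatorname{grank}\bar D=4k$. Adding the entry $(a_0,c_0)$ shows that $\operatorname{grank}\bar N=4k+1$.

**Lemma 3.** *If a strict realization $N$ satisfies $\operatorname{rank}N=\operatorname{rank}D$, then this rank is at most $3k$. Some strict realization satisfies $\operatorname{rank}N=\operatorname{rank}D=3k$.*

**Proof:** If the ranks agree, column $c_0$ is a combination of the other columns, and row $a_0$ is a combination of the other rows. Hence there are vectors $\xi,\eta$ with

$$N\xi=0,\qquad \eta^{\mathsf T}N=0,\qquad \xi_{c_0}=\eta_{a_0}=1.$$

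Define $\Phi_{ac}=\eta_aN_{ac}\xi_c$. Every row and every column of $\Phi$ sums to zero.

Columns $d_i,d_i'$ have no entries outside $R_i$, so $\Phi$ sums to zero over $R_i$. Row $a_i'$ has no entries outside $R_i$ either, so the part of row $a_i$ inside $R_i$ sums to zero. Consequently the two ring entries of $\Phi$ in row $a_i$ are opposite. The transposed argument with $Q_i$ shows that the two ring entries in column $c_i$ are opposite. For $i=0$ both facts are immediate.

All ring entries of $\Phi$ thus have the same absolute value as $\Phi_{a_0c_0}\neq0$. In particular $\xi_{c_i}\ne0$ for every $i$. Rows $b_i,b_i'$ of $N\xi=0$ then show that $Q_i$ is singular, so these two rows of $N$ are proportional. This holds for all $1\le i\le k$, giving $\operatorname{rank}D\le3k$.

For the second claim, set the entries $(a_{i+1},c_i)$ to $-1$ and every other $*$ to $1$. For $i\ge1$, subtract row $a_i'$ from row $a_i$ and column $c_i'$ from column $c_i$. This splits $N$ into the ring matrix and $2k$ blocks of rank one, and it splits $D$ in the same way. The ring matrix has order $k+1$ and zero row sums. Deleting $a_0$ and $c_0$ leaves a unit triangular matrix of order $k$. Both $N$ and $D$ therefore have rank $3k$. $\square$

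The second construction provides strong connectivity. Given a square pattern $\bar B$, form $\bar B^+$ by adding three vertices, the cycle $y_0\to y_1\to y_2\to y_0$ through them, and edges in both directions between $y_0$ and every old vertex.

**Lemma 4.** *Let $B^+$ be a strict realization of $\bar B^+$, and let $B$ be its restriction to the old vertices. Then $\operatorname{rank}B^+=\operatorname{rank}B+3$, and $B^+$ has a principal basis if and only if $B$ has one.*

**Proof:** Row $y_1$ has its only nonzero entry in column $y_0$, so it can be used to clear the rest of that column. Likewise, column $y_2$ clears the rest of row $y_0$. What remains is the direct sum of $B$ and a nonsingular $3\times3$ matrix. The same operations apply to every principal submatrix containing $y_0,y_1,y_2$.

It remains to show that every principal basis of $B^+$ contains these three vertices. Its rows span the row space, and only row $y_2$ is nonzero in column $y_1$. So it contains $y_2$. A nonsingular matrix has no zero row, so it also contains $y_1$, and then $y_0$. $\square$

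### 5.3 The main construction

**Proposition 2.** *Let $\bar P$ be an $h\times h$ pattern whose diagonal entries are all $*$. Let $\rho\ge1$ and $L\ge2$ be integers, put $k=h-\rho$, and assume $3k>\rho$. In time polynomial in $h$ and $L$, one can construct a pattern $\bar A$ of order*

$$n=14k-2\rho+Lh+5$$

*that satisfies (2), has a strongly connected digraph, and contains $\bar P$ as a submatrix, such that:*

- *(i) every diagonalizable strict realization $A$ satisfies $\operatorname{rank}P\le\rho$ and $\operatorname{rank}A\le12k+(L-2)\rho+3$;*
- *(ii) if $\bar P$ has a strict realization of rank at most $\rho$, then $\bar A$ is potentially diagonalizable.*

**Proof:** Take two vertices $x_{\rm in},x_{\rm out}$ and disjoint vertex sets of sizes

$$|U_1|=|U_2|=4k,\qquad |V_1|=|V_2|=3k-\rho,\qquad |W_1|=\dots=|W_L|=h.$$

Let $\bar B$ consist of the following square blocks.

| Columns (edge tails) | Rows (edge heads) | Block |
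|---|---|---|
| $U_1\cup\{x_{\rm in}\}$ | $U_2\cup\{x_{\rm out}\}$ | $\bar N$, with $c_0=x_{\rm in}$, $a_0=x_{\rm out}$ |
| $U_2$ | $V_1\cup W_1$ | full |
| $V_1$ | $V_2$ | diagonal, with $*$ diagonal entries |
| $W_1$ | $W_2$ | $\bar P$ |
| $W_j$, for $2\le j<L$ | $W_{j+1}$ | full |
| $V_2\cup W_L$ | $U_1$ | full |

Set $\bar A=\bar B^+$. Thus $U_2$ returns to $U_1$ by a short route through the sets $V_j$ and by a long route through the sets $W_j$. The short route has fixed rank, so the rank drop of Lemma 3 will have to occur along the entire long route.

*Principal bases of $B$.* The column sets in the table partition the vertices other than $x_{\rm out}$. The row sets partition the vertices other than $x_{\rm in}$. The rank of $B$ is therefore the sum of the ranks of its blocks. Moreover, $K$ is a principal basis of $B$ if and only if

$(\star)$ $K$ avoids $x_{\rm in}$ and $x_{\rm out}$, and in each block it selects a nonsingular square submatrix whose order is the rank of that block.

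*Condition (2).* Every block has full generic rank, so $\operatorname{grank}\bar B=n-4$. Lemma 4 gives $\operatorname{grank}\bar A=n-1$. Since $\bar D$ also has full generic rank, disjoint cycles cover all vertices of $\mathcal G(\bar B)$ except $x_{\rm in}$ and $x_{\rm out}$, which lie on no cycle. Hence $v(\bar B)=n-5$ and $v(\bar A)\ge n-2$.

A generic realization of $\bar B$ has rank greater than $v(\bar B)$, so it has no principal basis. By Lemmas 2 and 4, $\bar A$ is not generically diagonalizable. Lemma 1 now gives $v(\bar A)=n-2$.

*Proof of (i).* By Lemmas 2 and 4, $B$ has a principal basis $K$. Applying $(\star)$ and Lemma 3 to the first block gives

$$|K\cap U_1|=|K\cap U_2|=\operatorname{rank}N=\operatorname{rank}D\le3k.$$

The diagonal block is nonsingular, so $V_1\cup V_2\subseteq K$. The second block then gives

$$|K\cap W_1|=|K\cap U_2|-(3k-\rho)\le\rho.$$

By $(\star)$, all the sets $K\cap W_j$ have size $\operatorname{rank}P$. Therefore $\operatorname{rank}P\le\rho$, and

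$$\operatorname{rank}A=|K|+3\le6k+2(3k-\rho)+L\rho+3.$$

*Proof of (ii).* Start from a strict realization of $\bar P$ of rank at most $\rho$. Multiply its diagonal entries, one at a time, by a large positive number. Each step changes the rank by at most one, and the final matrix is nonsingular. So some strict realization $P$ has rank exactly $\rho$.

Use this $P$, the realization $N$ from the second part of Lemma 3, and the identity for the diagonal block. Let $K$ consist of:

- the rows and columns of a nonsingular submatrix of $D$ of order $3k$;
- the rows and columns of a nonsingular submatrix of $P$ of order $\rho$;
- $V_1\cup V_2$, together with any $\rho$ vertices from each $W_j$ with $j\ge3$.

In each remaining block, $K$ selects $m$ rows and $m$ columns, where $m\in\{3k,\rho\}$. Fill that block with the positive entries $(1+ij)^{m-1}$, for $i,j=1,2,\dots$. By the binomial theorem, this matrix equals $T\Delta T^{\mathsf T}$, where $T$ is a Vandermonde matrix with $m$ columns and $\Delta$ is positive diagonal. It has rank $m$, and all its minors of order $m$ are nonzero.

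Thus $(\star)$ holds. Give the additional edges of $\bar B^+$ weight one, and apply Lemmas 4 and 2. $\square$

**Proof of Theorem 2(b):** For $k\ge1$, apply Proposition 2 with $\rho=1$, $L=12k$, and the full pattern $\bar P$ of order $k+1$. The all-ones matrix shows that (ii) applies. We have $n=12k^2+26k+3$, and (i) bounds the rank by $24k+1\le7\sqrt n$. $\square$

**Remark 2.** A generic realization of these patterns has geometric multiplicity one at every eigenvalue, so one sensor makes it observable. By the PBH test, every diagonalizable strict realization needs at least $n-7\sqrt n$ sensors. The same holds for actuators. Tuning weights to enter the diagonalizable class can therefore be very costly. Adding edges, as Seifert and Püschel (2021) do for adjacency matrices, behaves differently: under (2), one suitable new edge gives full generic rank and hence generic diagonalizability.

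## 6 The complexity of potential diagonalizability

We now show that, unless $\mathrm P=\exists\mathbb R$, the polynomial-time test of Zhang et al. (2024, Proposition 2) has no counterpart for potential diagonalizability, even under (2).

**Theorem 3.** *Deciding whether an $n\times n$ pattern $\bar A$ is potentially diagonalizable is*

- *(a) possible in polynomial time if $v(\bar A)\le2$ or $v(\bar A)\ge n-1$;*
- *(b) $\exists\mathbb R$-complete for patterns with $v(\bar A)=3$, and also for patterns that satisfy (2) and have a strongly connected digraph.*

We use the known encoding of point configurations by patterns of minimum rank three; see Kopparty and Bhaskara Rao (2008) and Bhangale and Kopparty (2015). For a matroid of rank three, let $\bar M$ have a row for each ordered pair $(a,b)$ of elements and a column for each element $c$. The corresponding entry is $*$ exactly when $\{a,b,c\}$ is a basis.

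**Lemma 5.** *The matroid is representable over a field $\mathbb F\subseteq\mathbb R$ if and only if $\bar M$ has a strict realization over $\mathbb F$ of rank at most three.*

**Proof:** A representation by vectors $\varphi_c\in\mathbb F^3$ gives the realization with entries $\det[\varphi_a,\varphi_b,\varphi_c]$.

Conversely, write the entries of such a realization as $f_{ab}(\varphi_c)$, with linear forms $f_{ab}$ on $\mathbb F^3$. If $\{a,b,c\}$ is a basis, evaluating $f_{bc},f_{ac},f_{ab}$ on $\varphi_a,\varphi_b,\varphi_c$ gives a nonsingular diagonal matrix. These three vectors are thus independent. If a triple is not a basis, it lies in the closure of an independent pair $\{a',b'\}$. The nonzero form $f_{a'b'}$ vanishes on its three vectors, which are thus dependent. $\square$

**Proof of Theorem 3:** (a) If $v(\bar A)\ge n-1$, the answer is yes by Lemma 1. Let $v(\bar A)\le2$ and $\bar A\ne0$. By Lemma 2, we must decide whether some strict realization has a principal basis of size one or two. Let $I$ and $J$ index the nonzero rows and columns. Size one is possible exactly when $\bar A(I,J)$ is full and $I\cap J\ne\emptyset$.

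For size two, write $A_{ij}=\det[\xi_i,\eta_j]$ with nonzero $\xi_i,\eta_j\in\mathbb R^2$, for $i\in I$ and $j\in J$. Let $H$ be the bipartite graph of the zero entries of $\bar A(I,J)$. Vectors in the same component of $H$ must be parallel, so each component must be complete bipartite or a single vertex. If this holds, assigning pairwise nonparallel vectors to the components gives a strict realization.

The principal minor on $\{i,j\}\subseteq I\cap J$ equals $\det[\xi_i,\xi_j]\det[\eta_i,\eta_j]$. It can be nonzero exactly when rows $i,j$ lie in different components and columns $i,j$ lie in different components. All these conditions can be checked in polynomial time.

(b) The equation $A=A^2Z$ has a solution $Z$ exactly when the number of nonzero eigenvalues of $A$ equals its rank. This holds for diagonalizable $A$, and it implies that $A$ has a principal basis. By Lemma 2, potential diagonalizability is equivalent to the solvability of $A=A^2Z$ with $A$ strict. The problem is therefore in $\exists\mathbb R$.

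For hardness, take a matroid of rank three and its pattern $\bar M$.

*The case $v=3$.* Create a vertex for each row and each column of $\bar M$, with an edge from a column to a row for each $*$. Fix a basis $\{a,b,c\}$, and identify columns $a,b,c$ with rows $(b,c),(a,c),(a,b)$, respectively. The only cycles are the self-loops at these three vertices. They index a nonsingular diagonal submatrix in every strict realization. Hence a strict realization has a principal basis exactly when its rank is at most three. Lemmas 2 and 5 complete this reduction.

*The case (2).* List all the $*$ positions of $\bar M$ as $(i_1,j_1),\dots,(i_h,j_h)$. One basis already contributes six positions, so $h\ge6$. Define

$$\bar P_{\alpha\beta}=\bar M_{i_\alpha j_\beta}.$$

Every diagonal entry of $\bar P$ is $*$. The pattern arises from $\bar M$ by deleting zero rows and columns and repeating others. So it has a strict realization of rank at most three if and only if $\bar M$ does. Apply Proposition 2 with $\rho=3$ and $L=2$. By Lemma 5, the resulting pattern is potentially diagonalizable exactly when the matroid is representable over $\mathbb R$. $\square$

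Adding isolated vertices, with or without self-loops, extends the hardness to $v=j$ for every fixed $j\ge3$ and to $v=n-j$ for every fixed $j\ge2$.

**Remark 3.** The case $v=3$ is a direct consequence of the known hardness of minimum rank and the criterion of Feng et al. (2020). The case (2) needs Proposition 2. There the known necessary condition $\operatorname{rank}A\le v(\bar A)$ asks only that the rank drop by one.

**Corollary 1.** *Theorem 2 and Theorem 3(b) also hold for sign patterns. In particular, deciding whether an irreducible sign pattern allows diagonalizability is $\exists\mathbb R$-complete.*

**Proof:** Lemma 2 and the perturbation in Section 5.1 preserve signs. In Proposition 2, give $\bar P$ its prescribed signs, make the ring entries $(a_{i+1},c_i)$ negative, and make every other $*$ positive. The realization constructed for (ii) has these signs, and (i) holds regardless of signs. This proves Theorem 2 for sign patterns.

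For Theorem 3(b), start from an oriented matroid of rank three with chirotope $\chi$, and give the entries of $\bar M$ the signs $\chi(a,b,c)$. The nonzero rows are its signed cocircuits. In the proof of Lemma 5, they are also the signed cocircuits of the vectors $\varphi_c$. Signed cocircuits determine an oriented matroid (Björner et al., 1999). Hence rank at most three is attainable with these signs exactly when the oriented matroid is realizable. Both reductions and the membership argument now apply unchanged. $\square$

**Corollary 2.** *Some potentially diagonalizable pattern satisfying (2), with a strongly connected digraph, has no diagonalizable strict realization with rational entries.*

**Proof:** The Perles configuration defines a matroid of rank three that is representable over $\mathbb R$ but not over $\mathbb Q$ (Grünbaum, 2003, Section 5.5). Apply the second reduction to it. By Proposition 2(i) and Lemma 5, a rational diagonalizable strict realization would give a rational representation. $\square$

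## 7 Conclusions

We have examined the two natural extensions of the generic diagonalizability criterion. Its guarantee covers all nonzero weights exactly when no cycle reaches another. When the criterion fails by a single $2\times2$ Jordan block, deciding whether nonzero weights can restore diagonalizability is already $\exists\mathbb R$-complete. Restoring it may leave only $\Theta(\sqrt n)$ nonzero eigenvalues, and this is the worst case. We have not determined the best constant in Theorem 2, or the analogue of Theorem 1 for prescribed signs.

## Appendix

The following lemma produces a Jordan block at a breakaway point of a root locus. Fix an edge $e$ with weight $t$, and write

$$\det(I-zA)=p(z)-t\,q(z),$$

where $p$ and $q$ depend only on the other weights.

**Lemma 6.** *Suppose that for some real values of the other weights, zeros allowed, there is an open interval in $(0,\infty)$ on which $pq\ne0$. Suppose also that $|p/q|$ tends to $0$ at both ends of this interval, or to $\infty$ at both ends. Then $e$ is critical.*

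**Proof:** Choose $z_-<z_0<z_+$ in the interval such that $|p/q|$ at $z_0$ is strictly above both of its values at $z_\pm$, or strictly below both. These inequalities, and the condition $pq\ne0$ on $[z_-,z_+]$, survive small changes of the other weights. They therefore hold on a nonempty open set where all those weights are nonzero.

At each point of this set, $p/q$ has a critical point $\zeta\in(z_-,z_+)$. Put $t=p(\zeta)/q(\zeta)\ne0$. Then $\zeta$ is a multiple root of $p-tq$, so $1/\zeta$ is a multiple eigenvalue of $A$. But $I-\zeta A$ differs in one entry from a matrix with determinant $p(\zeta)\ne0$. The geometric multiplicity of $1/\zeta$ is thus one. $\square$

**Proof of Proposition 1:** Either some SCC contains two distinct cycles (Cases 1–3), or none does (Case 4).

*Case 1: an SCC contains vertex-disjoint cycles $C_1,C_2$.* Let $\pi$ be a shortest path from $C_1$ to $C_2$, with last edge $(c,d)$. Let $\pi'$ be a shortest path from $C_2$ to $C_1$, with first edge $e=(a,b)$. Let $H$ be the union of $C_1,C_2,\pi,\pi'$ with $e$ removed. In $H$, no edge leaves $C_2$, and only $(c,d)$ enters it.

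Give each edge of $C_2$ weight $1/\alpha$, where $\alpha>0$ is chosen below. Give the other edges of $H$ weight one, and all remaining edges except $e$ weight zero. Let $\gamma(z)$ be the generating function, by length, of the walks from $b$ to $c$ in $H$. These walks avoid $C_2$.

By the matrix determinant lemma, $q/p$ is $z$ times the weighted generating function of the walks from $b$ to $a$ in $H$. Thus

$$\frac{q(z)}{p(z)}=\frac{z^2\gamma(z)\,(z/\alpha)^j}{1-(z/\alpha)^{|C_2|}},\qquad p(z)=\bigl(1-(z/\alpha)^{|C_2|}\bigr)p_1(z).$$

Here $j$ is the distance from $d$ to $a$ along $C_2$, and $p_1$ is a nonzero polynomial independent of $\alpha$.

The rational function $\gamma$ has nonnegative integer coefficients. Infinitely many are nonzero, because $b$ reaches $C_1$ and $C_1$ reaches $c$. By Pringsheim's theorem, its radius of convergence $\beta\in(0,1]$ is a pole. Also, $\gamma>0$ on $(0,\beta)$.

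Choose $\alpha\in(0,\beta)$ so that $p_1$ has no zero in $(\alpha,\beta)$. Then $pq\ne0$ on this interval, and $|p/q|\to0$ at both ends. Lemma 6 applies.

*Case 2: the cycles of an SCC pairwise intersect and are not all of the same length.* Among its pairs of cycles of different lengths, choose $C_1,C_2$ with the fewest edges in their union.

We claim that this union contains no third cycle $C_3$. Otherwise, by symmetry, assume $|C_3|\ne|C_1|$. Minimality gives $C_1\cup C_3=C_1\cup C_2$. The difference of the edge indicator vectors of $C_2$ and $C_3$ is then a nonzero circulation supported on $C_1$, so it is constant on $C_1$. This forces $C_1\subseteq C_2$ or $C_1\subseteq C_3$, which is impossible for distinct cycles.

Now label the two cycles so that $|C_1|>|C_2|$, and choose $e\in C_2\setminus C_1$. Give one edge of $C_1\setminus C_2$ weight $-1$, the other edges of the union except $e$ weight one, and all edges outside the union weight zero. By (1),

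$$p(z)=1+z^{|C_1|},\qquad q(z)=z^{|C_2|}.$$

Lemma 6 applies on $(0,\infty)$.

*Case 3: an SCC has at least two cycles, and its cycles pairwise intersect and all have length $\ell$.* Choose an edge $e$ that lies on some but not all of them. Give all other edges of the digraph arbitrary positive weights. By (1), the diagonal block $A_S$ of this SCC satisfies

$$\det(I-zA_S)=1-(m_0+tm_1)z^\ell,\qquad m_0,m_1>0.$$

For $t=-m_0/m_1$, this block is nilpotent and nonzero. The diagonal blocks of a diagonalizable block-triangular matrix are diagonalizable, so $A$ is not. Hence $e$ is critical.

*Case 4: every SCC contains at most one cycle.* Let $C_1$ reach $C_2\ne C_1$, and let $e$ be an edge of $C_2$. Give the other edges positive weights such that their geometric mean $\mu$ on $C_1$ exceeds their geometric mean on every cycle other than $C_1,C_2$. These weights form a nonempty open set. Choose $t>0$ so that the geometric mean on $C_2$ is also $\mu$. Then $A/\mu$ has spectral radius one.

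Fix a shortest path from $C_1$ to $C_2$, with length $\ell$ and weight $\omega>0$ in $A/\mu$. For $0\le j\le m$, go $j|C_2|$ times around $C_1$, follow the path, and go $(m-j)|C_1|$ times around $C_2$. These $m+1$ distinct walks have the same endpoints, the same length $\ell+m|C_1||C_2|$, and weight $\omega$ each. The powers of $A/\mu$ are therefore unbounded. This is impossible for a diagonalizable matrix of spectral radius one, so $e$ is critical. $\square$
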